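\documentclass[11pt]{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{enumitem}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{hyperref}

\setlist{itemsep=2pt,topsep=4pt}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\CO}{\mathrm{CO}}
\newcommand{\UC}{\mathrm{UC}}
\newcommand{\TC}{\mathrm{TC}}
\newcommand{\In}{\mathrm{In}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}[1]{\textnormal{\textsc{#1}}}
\newcommand{\ket}[1]{|#1\rangle}

\title{\bfseries Improved Quantum Query Bounds for the Top Cycle\\ and the Uncovered Set}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The top cycle, the uncovered set and the Copeland set are three standard ways
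to choose winners from a tournament on $N$ vertices. Arora and Kumar showed
that the Copeland set has quantum query complexity $\Theta(N^2)$. They placed
the top cycle between $\Omega(N)$ and $O(N\log^2N)$, and the uncovered set
between $\Omega(N^{3/2})$ and $O(N^2)$. We improve the last two results. The
top cycle has complexity $\Theta(N)$. More generally, for every
$1\le k\le N$, it takes $\Theta(\sqrt{Nk})$ queries to output the top cycle if
it has at most $k$ vertices and to report that it is larger otherwise. For the
uncovered set we raise the lower bound to $\Omega(N^{7/4})$ and give an
algorithm with $O(N^{11/6})$ queries; the exact exponent remains open. It
follows that the quantum query complexities of the three solutions are
polynomially separated from one another.
\end{abstract}

\section{Introduction}\label{sec:intro}

In a \emph{tournament}, every two of $N$ alternatives have played one match,
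and an arc points from the winner to the loser. A \emph{tournament solution}
is a rule that selects the best alternatives from this data. The Copeland set
$\CO(T)$ consists of the vertices with the most wins. The uncovered set
$\UC(T)$ consists of the \emph{kings}, which reach every vertex in at most two
steps. The top cycle $\TC(T)$ consists of the vertices that reach every vertex
by a path of any length. These sets satisfy
$\CO(T)\subseteq\UC(T)\subseteq\TC(T)$; see~\cite{BBH16}.

When matches are expensive, one wants to find the winners while inspecting few
arcs. For classical algorithms, each of the three solutions needs
$\Theta(N^2)$ queries~\cite{MD24}. Arora and Kumar~\cite{AK26} studied the
same question for quantum algorithms. They proved that the Copeland set still
needs $\Theta(N^2)$ queries, that the top cycle needs between $\Omega(N)$ and
$O(N\log^2N)$, and that the uncovered set needs $\Omega(N^{3/2})$.

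Their bounds leave open whether the logarithmic factors for the top cycle are
necessary, and whether the uncovered set admits any asymptotic quantum
speedup. We answer both questions, and we also strengthen the lower bound for
the uncovered set by a polynomial factor.

\subsection{Results in this paper}\label{sec:results}

Table~\ref{tab:results} compares our bounds with those of~\cite{AK26}. All
bounds concern bounded-error quantum algorithms on worst-case tournaments. We
count queries only and make no claim about running time.

\begin{table}[ht]
\centering
\small
\renewcommand{\arraystretch}{1.15}
\begin{tabular}{@{}llll@{}}
\toprule
Problem & Previous~\cite{AK26} & This paper & Result \\
\midrule
Top cycle & $\Omega(N)$, $O(N\log^2N)$ & $\Theta(N)$
  & Thm.~\ref{thm:tc}, \ref{thm:tck} \\
Top cycle, if of size at most $k$ & $\tilde\Theta(\sqrt N)$ for $k=1$
  & $\Theta(\sqrt{Nk})$ & Thm.~\ref{thm:tck} \\
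Uncovered set & $\Omega(N^{3/2})$, $O(N^2)$ & $\Omega(N^{7/4})$, $O(N^{11/6})$
  & Thm.~\ref{thm:uc-upper}, \ref{thm:uc-lower} \\
Copeland set & $\Theta(N^2)$ & -- & -- \\
\bottomrule
\end{tabular}
\caption{Quantum query complexity on $N$ vertices. In the second row the
algorithm must also detect a top cycle with more than $k$ vertices; the case
$k=1$ is the Condorcet winner problem.}
\label{tab:results}
\end{table}

Our bounds for the top cycle are tight up to constant factors. The algorithm
of~\cite{AK26} begins by finding a Hamiltonian path. On transitive tournaments
this is sorting, which takes $\Omega(N\log N)$ quantum queries~\cite{HNS02},
so a linear bound needs a different approach. We split the tournament into two
halves by linear-time selection and show that all arcs pointing back from the
second half to the first can be summarized by two vertices. Reachability then
reduces to an AND or an OR of two instances of half the size. This also
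decides strong connectivity of tournaments with $O(N)$ queries.

For the uncovered set, testing all vertices separately by nested search takes
about $N^2$ queries, no better than reading the tournament. We first read a
carefully chosen set of arcs, almost all of which point in a predicted
direction and are therefore cheap for a quantum algorithm. Afterwards only
$O(N^{8/3})$ of the $N^3$ potential two-step paths matter, and evaluating them
takes $O(N^{11/6})$ queries. The lower bound comes from a counting problem in
which $\Theta(N^{3/2})$ two-step paths are hidden among $\Theta(N)$ middle
vertices. A factor of $N^{1/12}$ remains between the two bounds, and we do not
close it. They suffice to place the uncovered set strictly between the top
cycle and the Copeland set.

\subsection{Related work}\label{sec:related}

\paragraph{Quantum algorithms for tournaments:}
Mande, Paraashar and Saurabh~\cite{MPS23} find one king with
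$\tilde O(\sqrt N)$ queries by repeatedly passing to the in-neighbours of a
random vertex. We use the same elimination process in
Section~\ref{sec:small}. Simulating comparison algorithms on tournaments, as
we do in Lemma~\ref{lem:split}, is an idea of Bar-Noy and Naor~\cite{BNN90}.
Summarizing back arcs by their extreme endpoints is already part of the
algorithm of~\cite{AK26}, where the Hamiltonian path supplies the order. Our
lower bound for the top cycle is the reduction from OR of~\cite{MD24,AK26}
with parts of unequal size.

\paragraph{Boolean matrix products:}
The closest work to Section~\ref{sec:uncovered} is that of Gilani, Le Gall and
Zhou~\cite{GLZ26}. They prove bounds of $\Omega(n^{5/4})$ and
$\tilde O(n^{17/12})$ for Orthogonal Vectors on $n$ vectors of length $n$, and
$\tilde\Theta(n^{3/2})$ for deciding whether a Boolean matrix product has an
all-ones row. Senge~\cite{Sen26} reports that the first problem is equivalent
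to deciding whether all vertices of a tournament are kings. These are decision
problems, whereas the uncovered set asks for every all-ones row.

Both halves of Section~\ref{sec:uncovered} share ideas with~\cite{GLZ26}.
Their preprocessing also uses known ones to dispose of many neighbours at a
time, and counts only the first common one of each pair. Their size estimates,
with both parameters set to $n^{2/3}$, already point to the exponent $11/6$ for
listing. We use two deterministic rules in place of their random pivots and
degree estimates, which gives a short proof with no logarithmic loss. Related
pruning arguments appear in~\cite{CKK12,BKT21} and in the graph container
method~\cite{KW82}. Our lower bound stores a pair as two ones in a common
coordinate, which is their encoding of the surjectivity problem~\cite{BM12}.
We combine this encoding with the counting approach and the helper vertices
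of~\cite{AK26}, and allow a whole matching of pairs to be missing.

\paragraph{Adversary upper bounds:}
The composition rules in Lemma~\ref{lem:compose} are
standard~\cite{Rei11,LMRSS11}. Their use in recurrences is the quantum divide
and conquer method of Childs, Kothari, Kovacs-Deak, Sundaram and
Wang~\cite{CKKSW22}. Lemma~\ref{lem:tests} is a variant of the speedup for
decision trees with predictable answers, due to Lin and Lin~\cite{LL16} and
developed in~\cite{BT20,CMP22}. We include proofs of the forms that we need.

\section{Preliminaries}\label{sec:prelims}

We write $[P]\in\{0,1\}$ for the truth value of a statement $P$.

\subsection{Tournaments and tournament solutions}

Let $T$ be a tournament on a set $V$ of $N$ vertices, and write $u\to v$ when
$u$ beats $v$. For $X\subseteq V$, let $T[X]$ be the subtournament on $X$. We
write $s\leadsto_X t$ if $T[X]$ contains a directed path from $s$ to $t$,
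possibly of length zero, and set
\[
  \In_X(t)=\{s\in X: s\leadsto_X t\}.
\]
A nonempty set $D\subseteq V$ is \emph{dominant} if no arc enters it from
$V\setminus D$. The dominant sets form a chain under inclusion, and the
smallest one is $\TC(T)$.

\begin{lemma}\label{lem:tc-basic}
\begin{enumerate}[label=(\alph*)]
  \item If $t$ reaches every vertex of $T$, then $\TC(T)=\In_V(t)$.
  \item If $\TC(T)\subseteq X\subseteq V$, then $\TC(T[X])=\TC(T)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The set $\In_V(t)$ is dominant. No path enters a dominant set from
outside, so every dominant set contains $t$ and hence $\In_V(t)$.

(b) The set $\TC(T)$ is dominant in $T[X]$. A subset of it that is dominant in
$T[X]$ also beats $V\setminus X$, so it is dominant in $T$ and equals
$\TC(T)$.
\end{proof}

\paragraph{Quantum query model.}
The input is the string of $\binom N2$ arc orientations, accessed through the
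oracle $\ket{i,b}\mapsto\ket{i,b\oplus x_i}$. We write $Q(f)$ for the least
number of queries with which $f$ can be computed with error at most $1/3$ on
every input. A \emph{literal} is an input bit, its negation, or a constant.
Thus $u\to v$ is a literal, which is false when $u=v$. We use the bound
$Q(\mathrm{OR}_n)=\Theta(\sqrt n)$~\cite{Gro96,BBBV97}.

\subsection{The adversary framework}

Our lower bound for the uncovered set uses the following theorem.

\begin{theorem}[Ambainis~\cite{Amb02}]\label{thm:ambainis}
Let $\mathcal X$ and $\mathcal Y$ be nonempty sets of Boolean inputs, with
$f(x)\ne f(y)$ for all $x\in\mathcal X$ and $y\in\mathcal Y$. Fix a relation
between them in which each $x\in\mathcal X$ has at least $M$ partners and each
$y\in\mathcal Y$ has at least $M'$. Suppose that, at any one position, each
$x$ differs from at most $L$ of its partners and each $y$ from at most $L'$.
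Then $Q(f)=\Omega\bigl(\sqrt{MM'/(LL')}\bigr)$.
\end{theorem}

Our algorithms use the dual adversary bound. Let $f$ be a function on a domain
$\mathcal D\subseteq\{0,1\}^n$, with any finite range. Define $\gamma(f)$ as
the least $c$ for which there are real vectors $\phi_{x,i},\psi_{x,i}$ such
that, for all $x,y\in\mathcal D$,
\begin{equation}\label{eq:dual}
  \sum_{i:\,x_i\ne y_i}\langle\phi_{x,i},\psi_{y,i}\rangle=[f(x)\ne f(y)],
  \qquad
  \sum_i\|\phi_{x,i}\|^2\le c,\qquad \sum_i\|\psi_{x,i}\|^2\le c.
\end{equation}
Restricting the domain does not increase $\gamma$, and a literal has
$\gamma\le1$.

\begin{theorem}[{\cite[Theorems 1.1 and 3.4]{LMRSS11}}]\label{thm:lmrss}
For every such $f$ we have $Q(f)=O(\gamma(f))$, with an absolute implied
constant.
\end{theorem}

A \emph{procedure} evaluates a finite sequence of functions of the input,
called its \emph{steps}. The values obtained so far determine the next step,
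or the decision to stop. The list of all values is the \emph{record}. The
\emph{cost} of a step is $\gamma$ of its function on the inputs that reach it.
The cost of the procedure is the largest total cost of the steps taken on any
input. In particular, a deterministic algorithm with $q$ queries is a
procedure of cost at most $q$.

\begin{lemma}\label{lem:compose}
\begin{enumerate}[label=(\alph*)]
  \item The record of a procedure of cost $c$ has $\gamma\le c$. Hence every
        function determined by the record has quantum query complexity $O(c)$.
  \item If such a function $f$ is Boolean, then $\gamma(f)\le c$.
  \item If $f$ is the OR or the AND of Boolean functions $f_1,\dots,f_r$ on
        the same domain, then $\gamma(f)^2\le\sum_j\gamma(f_j)^2$. Hence an
        AND--OR formula with $\ell$ literals, counted with repetition, has
        $\gamma\le\sqrt\ell$.
\end{enumerate}
\end{lemma}

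\begin{proof}
(a) Use induction on the number of steps. Let $\phi,\psi$ be optimal vectors
for the first step $h$. For each value $s$, let $\phi^s,\psi^s$ be optimal
vectors for the rest of the record on $h^{-1}(s)$. Take
$\phi_{x,i}\oplus\bigl(\ket{h(x)}\otimes\phi^{h(x)}_{x,i}\bigr)$, and likewise
for $\psi$. The first summand contributes $[h(x)\ne h(y)]$
to~\eqref{eq:dual}. The second contributes $1$ if $h(x)=h(y)$ and the
remaining records differ, and $0$ otherwise. The squared norms add. The second
assertion follows from Theorem~\ref{thm:lmrss}.

(b) Starting from vectors for the record, tensor $\phi_{x,i}$ with
$\ket{f(x)}$ and $\psi_{x,i}$ with $\ket{1-f(x)}$.

(c) Negation preserves $\gamma$, so consider OR. We may assume that no $f_j$
is constant. Let $c_j=\gamma(f_j)$, attained by $\phi^j,\psi^j$, and let
$c=(\sum_jc_j^2)^{1/2}$. If $f(x)=1$, choose $j$ with $f_j(x)=1$ and set
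$\theta_{x,i}=\sqrt{c/c_j}\,\ket j\otimes\phi^j_{x,i}$. If $f(x)=0$, set
$\theta_{x,i}=\sum_j\sqrt{c_j/c}\,\ket j\otimes\psi^j_{x,i}$. In both cases
$\sum_i\|\theta_{x,i}\|^2\le c$. Moreover,
$\sum_{i:x_i\ne y_i}\langle\theta_{x,i},\theta_{y,i}\rangle=1$ whenever
$f(x)\ne f(y)$. The vectors $\theta_{x,i}\otimes\ket{f(x)}$ and
$\theta_{x,i}\otimes\ket{1-f(x)}$ therefore satisfy~\eqref{eq:dual}.
\end{proof}

The next lemma gives a better bound when most steps have a predictable
outcome. A \emph{test} is an ordered list of literals
$\lambda_1,\dots,\lambda_r$ together with a weight $\omega>0$. It
\emph{succeeds} if all its literals are true, and its value records only
success or failure. We \emph{charge} the test $2\omega$ if it succeeds, and
$j^2/\omega$ if its first false literal is $\lambda_j$.

\begin{lemma}\label{lem:tests}
Suppose that every step of a procedure is a test, and that the total charge is
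at most $c$ on every input in $\mathcal D$. Then the record, as a function on
$\mathcal D$, has $\gamma\le c$.
\end{lemma}

\begin{proof}
Fix an input $x$, and index each test performed on $x$ by the list $\sigma$ of
earlier outcomes. Start with all $\phi_{x,i}=0$. If the test succeeds, then
for each $j$ add $(\sqrt\omega/j)\ket{\sigma,j,1}$ to $\phi_{x,i}$, where $i$
is the position read by $\lambda_j$. If it first fails at $\lambda_j$, add
$(j/\sqrt\omega)\ket{\sigma,j,0}$ at the position read by $\lambda_j$.
Constant literals add nothing. Obtain $\psi_{x,i}$ from $\phi_{x,i}$ by
flipping the last label of each basis vector. Since $\sum_jj^{-2}<2$, the
squared norms sum to at most the total charge.

A test contributes to $\langle\phi_{x,i},\psi_{y,i}\rangle$ only if $x$ and $y$
reach it with the same $\sigma$ and obtain different outcomes. There is exactly
one such test if their records differ, and none otherwise. In that test, let
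$\lambda_j$ be the first false literal on the failing input. It is true on the
other input, so it reads a position where $x$ and $y$ differ. Its contribution
is $(\sqrt\omega/j)(j/\sqrt\omega)=1$, and no other literal contributes.
\end{proof}

\section{Top Cycle}\label{sec:topcycle}

We first compute the top cycle with $O(N)$ queries. We then reduce the case of
a top cycle of size at most $k$ to a tournament on $O(k)$ vertices, and prove
a matching lower bound.

\subsection{A linear upper bound}

A \emph{split} of a set $X\subseteq V$ with $n\ge2$ vertices is a partition
$X=X_1\cup X_2$ such that $|X_1|=\lceil n/2\rceil$ and $u\leadsto_Xv$ for all
$u\in X_1$ and $v\in X_2$.

\begin{lemma}\label{lem:split}
A deterministic algorithm finds a split of $X$ with $O(n)$ queries.
\end{lemma}

\begin{proof}
The selection algorithm of~\cite{BFPRT73} finds the $\lceil n/2\rceil$ largest
of $n$ distinct keys with $O(n)$ comparisons in the worst case. Run it on $X$,
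and let $H$ be the digraph of arcs queried so far. To compare $u$ and $v$,
first check whether $H$ has a directed path between them. If so, declare the
start of the path larger. Otherwise query the arc and declare its winner
larger.

The digraph $H$ stays acyclic, and all answers agree with every topological
order of $H$, read from largest to smallest. Thus the algorithm stops after
$O(n)$ comparisons, and its output $X_1$ is the top half in every such order.
If $H$ had no path from some $u\in X_1$ to some $v\in X\setminus X_1$, then
some topological order would put $v$ above $u$, a contradiction.
\end{proof}

Fix a split. A \emph{back arc} is an arc $v\to u$ with $v\in X_2$ and
$u\in X_1$. We call $v$ a \emph{tail} and $u$ a \emph{head}.

\begin{lemma}\label{lem:extreme}
A procedure of cost $O(n)$ either reports that there is no back arc, or
returns a head $a$ and a tail $b$ such that $a\leadsto_{X_1}a'$ for every head
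$a'$ and $b'\leadsto_{X_2}b$ for every tail $b'$.
\end{lemma}

\begin{proof}
The existence of a back arc is an OR of at most $n^2$ literals, so it costs at
most $n$. Suppose that one exists. We maintain a set $Y\subseteq X_1$ that
contains a head, such that every head outside $Y$ is reachable in $T[X_1]$ from
every vertex of $Y$. Initially $Y=X_1$.

While $|Y|\ge2$, find a split $Y=Y_1\cup Y_2$ and decide whether $Y_1$ contains
a head. If so, replace $Y$ by $Y_1$; the discarded vertices are reachable from
every vertex of $Y_1$. Otherwise replace $Y$ by $Y_2$; no head is discarded.
The invariant holds in both cases, and the last remaining vertex is $a$. An
iteration costs $O\bigl(|Y|+\sqrt{|Y|n}\bigr)$ and reduces $|Y|$ to at most
$2|Y|/3$, so the total cost is $O(n)$. To find $b$, reverse all arcs and
exchange the roles of $X_1$ and $X_2$.
\end{proof}

\begin{lemma}\label{lem:recursion}
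Let $t\in X$. If there is no back arc, then $\In_X(t)=\In_{X_1}(t)$ for
$t\in X_1$, and $\In_X(t)=X_1\cup\In_{X_2}(t)$ for $t\in X_2$. Otherwise, with
$a$ and $b$ as in Lemma~\ref{lem:extreme},
\[
  \In_X(t)=
  \begin{cases}
    X_1\cup\In_{X_2}(t)\cup\In_{X_2}(b) & \text{if } t\in X_2,\\
    X_1\cup\In_{X_2}(b) & \text{if } t\in X_1 \text{ and } a\leadsto_{X_1}t,\\
    \In_{X_1}(t) & \text{if } t\in X_1 \text{ and } a\not\leadsto_{X_1}t.
  \end{cases}
\]
\end{lemma}

\begin{proof}
Without back arcs, no path leads from $X_2$ to $X_1$, and the claim follows
from the definition of a split.

Now suppose that back arcs exist. A vertex $s\in X_2$ reaches some vertex of
$X_1$ in $T[X]$ if and only if $s\leadsto_{X_2}b$. Indeed, a path from $s$ to
$X_1$ stays in $X_2$ up to the tail of its first back arc, and this tail
reaches $b$ inside $X_2$. The converse holds because $b$ is a tail.

In the first case, all of $X_1$ reaches $t$. A vertex of $X_2$ therefore
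reaches $t$ exactly when it does so inside $X_2$ or it reaches $X_1$. In the
second case, every vertex of $X_1$ reaches the tail of a back arc into $a$, and
hence reaches $t$. A vertex of $X_2$ then reaches $t$ exactly when it reaches
$X_1$. In the third case, suppose that a path to $t$ visits $X_2$. The head
$a'$ of its last back arc satisfies $a\leadsto_{X_1}a'\leadsto_{X_1}t$, a
contradiction.
\end{proof}

\begin{lemma}\label{lem:reach}
For every $X\subseteq V$ and $s,t\in X$, the predicate $[s\leadsto_Xt]$ has
$\gamma=O(|X|)$.
\end{lemma}

\begin{proof}
Let $\rho(n)$ be the largest $\gamma$ of such a predicate with $|X|\le n$, so
that $\rho(1)=0$. Find a split and apply Lemma~\ref{lem:extreme}. If there is
no back arc, the predicate is now a constant or a reachability predicate on one
half. Otherwise, by Lemma~\ref{lem:recursion}, it is true for $s\in X_1$ and
$t\in X_2$, and in the other cases it equals
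\begin{align*}
  &[s\leadsto_{X_1}t]\vee[a\leadsto_{X_1}t] && (s,t\in X_1),\\
  &[s\leadsto_{X_2}t]\vee[s\leadsto_{X_2}b] && (s,t\in X_2),\\
  &[s\leadsto_{X_2}b]\wedge[a\leadsto_{X_1}t] && (s\in X_2,\ t\in X_1).
\end{align*}
Lemma~\ref{lem:compose} gives $\rho(n)\le\sqrt2\,\rho(\lceil n/2\rceil)+Cn$ for
an absolute constant $C$. Hence $\rho(2^j)\le C2^j\sum_{i\ge0}2^{-i/2}=O(2^j)$,
and the claim follows because $\rho$ is nondecreasing.
\end{proof}

\begin{algorithm}[ht]
\caption{$\textsc{Ancestors}(X,t)$}
\label{alg:in}
\begin{algorithmic}[1]
\If{$|X|=1$} \Return $X$ \EndIf
\State find a split $X=X_1\cup X_2$ \Comment{Lemma~\ref{lem:split}}
\State find $a$ and $b$, or learn that there is no back arc
       \Comment{Lemma~\ref{lem:extreme}}
\If{$t\in X_2$}
  \If{there is a back arc and $t\to b$} $t\gets b$ \EndIf
  \State \Return $X_1\cup\textsc{Ancestors}(X_2,t)$
\ElsIf{there is a back arc and $a\leadsto_{X_1}t$}
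       \Comment{Lemma~\ref{lem:reach}}
  \State \Return $X_1\cup\textsc{Ancestors}(X_2,b)$
\Else
  \State \Return $\textsc{Ancestors}(X_1,t)$
\EndIf
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:tc}
There is a bounded-error quantum algorithm that outputs $\TC(T)$ for every
$N$-vertex tournament $T$ and makes $O(N)$ queries.
\end{theorem}

\begin{proof}
Play a knockout competition with $N-1$ queries. Its winner $t$ reaches every
vertex, so $\TC(T)=\In_V(t)$ by Lemma~\ref{lem:tc-basic}(a).

Algorithm~\ref{alg:in} returns $\In_X(t)$. This follows by induction from
Lemma~\ref{lem:recursion}, since $\In_{X_2}(t)\cup\In_{X_2}(b)$ equals
$\In_{X_2}(b)$ if $t\to b$, and $\In_{X_2}(t)$ otherwise. A call on $n$
vertices takes steps of total cost $O(n)$ and makes one recursive call on at
most $\lceil n/2\rceil$ vertices. The whole procedure thus has cost $O(N)$, and
Lemma~\ref{lem:compose}(a) applies.
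\end{proof}

\subsection{Small top cycles}\label{sec:small}

For $1\le k\le N$, the problem $\prob{TopCycle}_k$ is to output $\TC(T)$ if
$|\TC(T)|\le k$, and to output ``large'' otherwise. Thus $k=N$ is the full
problem, and $k=1$ asks for a Condorcet winner.

Let $m=\lfloor N/(10k)\rfloor$, and draw $y_1,\dots,y_m$ independently and
uniformly from $V$. We keep a list of \emph{pivots} $z_1,z_2,\dots$, initially
empty. To \emph{test} a vertex $v$ is to perform the test with literals
$v\to z_1,\ v\to z_2,\dots$ for the current pivots. Consider the following
procedure.
\begin{enumerate}[label=\arabic*.]
  \item For $i=1,\dots,m$, test $y_i$ with weight $\sqrt i$. If the test
        succeeds, append $y_i$ to the pivots.
  \item Test every $v\in V$ with weight $\sqrt{N/k}$. Let $X$ be the set of
        vertices whose tests succeed.
\end{enumerate}

\begin{lemma}\label{lem:pivots}
On every tournament, the expected total charge of this procedure is at most
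$84\sqrt{Nk}$. If $|\TC(T)|\le k$, then $\TC(T)\subseteq X$ with probability at
least $9/10$.
\end{lemma}

\begin{proof}
\emph{Successful tests.} Let $V_i$ be the set of vertices that beat all pivots
chosen among $y_1,\dots,y_i$, and let $\xi_i=|V_i|/N$. If $y_i\in V_{i-1}$,
then $V_i$ is obtained by removing $y_i$ and the vertices it beats. Summed over
all choices of $y_i$, at least $|V_{i-1}|^2/2$ vertices are removed. Hence
\[
  \E[\xi_i\mid y_1,\dots,y_{i-1}]\le\xi_{i-1}-\xi_{i-1}^2/2.
\]
The function $\xi-\xi^2/2$ is concave and increasing on $[0,1]$, and maps
$2/(i+1)$ to at most $2/(i+2)$. By Jensen's inequality and induction,
$\E\xi_i\le2/(i+2)$. So the test of $y_i$ succeeds with probability at most
$2/(i+1)$, and $\E|X|\le2N/(m+2)\le20k$.

\emph{Failed tests.} Let $P_j$ be the set of vertices that beat
$z_1,\dots,z_j$, with $P_0=V$, and with $P_j=\emptyset$ if fewer than $j$
pivots are ever chosen. Given $z_1,\dots,z_{j-1}$ and the existence of $z_j$,
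the pivot $z_j$ is uniform in $P_{j-1}$. The average in-degree in $T[P_{j-1}]$
is less than $|P_{j-1}|/2$, so $\E|P_j|\le2^{-j}N$.

Let $j_i(v)$ be the position at which a test of $v$ would first fail after $i$
samples, or $0$ if it would succeed. If $j_i(v)=j\ge1$, then $v\in P_{j-1}$.
Therefore, for every $i$,
\[
  \E\sum_{v\in V}j_i(v)^2\le\sum_{j\ge1}j^2\,\E|P_{j-1}|
  \le N\sum_{j\ge1}j^22^{1-j}=12N.
\]
Since $y_i$ is uniform and independent of the earlier samples, this also gives
$\E\,j_{i-1}(y_i)^2\le12$.

\emph{Total charge.} The expected charge is at most
\[
  \sum_{i=1}^m\Bigl(\frac{4\sqrt i}{i+1}+\frac{12}{\sqrt i}\Bigr)
  +2\sqrt{N/k}\cdot20k+\frac{12N}{\sqrt{N/k}}
  \le32\sqrt m+52\sqrt{Nk}\le84\sqrt{Nk}.
\]

\emph{Containment.} If $|\TC(T)|\le k$, some sample lies in $\TC(T)$ with
probability at most $mk/N\le1/10$. Otherwise every vertex of $\TC(T)$ beats
every pivot, so $\TC(T)\subseteq X$.
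\end{proof}

\begin{theorem}\label{thm:tck}
For $N\ge6$ and $1\le k\le N$, we have
$Q(\prob{TopCycle}_k)=\Theta(\sqrt{Nk})$. In particular, the top cycle has
quantum query complexity $\Theta(N)$.
\end{theorem}

\begin{proof}
\emph{Upper bound.} Draw the samples. Let $\mathcal D$ be the set of
tournaments on which the procedure, with these samples, has total charge at
most $840\sqrt{Nk}$. On $\mathcal D$ we have $|X|\le420k$, since each vertex of
$X$ is charged $2\sqrt{N/k}$. By Lemma~\ref{lem:tests} and
Theorem~\ref{thm:lmrss}, a quantum algorithm with $O(\sqrt{Nk})$ queries
computes $X$ for inputs in $\mathcal D$. Run it on $T$; if $T\notin\mathcal D$,
its output may be arbitrary.

If the output $X$ is empty or has more than $420k$ vertices, answer ``large''.
Otherwise compute $D=\TC(T[X])$ with $O(k)$ queries by Theorem~\ref{thm:tc}.
If $1\le|D|\le k$, use $O(\sqrt{Nk})$ queries of Grover search to check that no
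arc enters $D$, and output $D$ if the check passes. In all other cases answer
``large''. Reduce the error of each of the three quantum subroutines to
$1/100$.

If $|\TC(T)|>k$, no set of at most $k$ vertices is dominant, so the answer is
wrong with probability at most $1/100$. Suppose that $|\TC(T)|\le k$. By
Lemma~\ref{lem:pivots} and Markov's inequality, with probability at least
$8/10$ both $T\in\mathcal D$ and $\TC(T)\subseteq X$. If the subroutines also
succeed, the output is $\TC(T)$ by Lemma~\ref{lem:tc-basic}(b). The success
probability is at least $0.77$.

\emph{Lower bound.} Let $s=\min\{k,\lfloor N/2\rfloor\}$, except that $s=1$ if
$k=2$. Since $s\ne2$, we can fix a strongly connected tournament on a set $A$
of $s$ vertices. Fix the arcs inside $V\setminus A$ arbitrarily, and let the
$s(N-s)\ge Nk/6$ arcs between the two parts be the input bits. The correct
output is $A$ exactly when none of these arcs enters $A$. This computes an OR
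of $s(N-s)$ bits, which requires $\Omega(\sqrt{Nk})$ queries.
\end{proof}

\section{Uncovered Set}\label{sec:uncovered}

We now prove both bounds for the uncovered set, beginning with the algorithm.

\subsection{A subquadratic upper bound}

Write $v\Rightarrow w$ for the literal ``$v=w$ or $v\to w$''. A \emph{witness}
for a pair $(v,u)\in V\times V$ is a vertex $w$ with $v\Rightarrow w$ and
$w\Rightarrow u$. A vertex $v$ is a king if and only if every pair $(v,u)$ has
a witness.

Fix an integer $d\ge1$. Algorithm~\ref{alg:prune} maintains a set $S$ of pairs
for which it has not found a witness, and runs one round for each possible
witness $w$. In this round it views $S$ as the edge set of a bipartite graph
$G_w$ between a left and a right copy of $V$, whose elements we call
\emph{nodes}. The left node $v$ carries the literal $v\Rightarrow w$, and the
right node $u$ carries $w\Rightarrow u$. Every node starts the round
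\emph{unread}, and becomes \emph{true} or \emph{false} when its literal is
read. Ties are broken by a fixed order of the nodes.

\begin{algorithm}[ht]
\caption{$\textsc{Prune}(T,d)$}
\label{alg:prune}
\begin{algorithmic}[1]
\State $S\gets V\times V$
\For{each $w\in V$}
  \State let $G_w$ have edge set $S$, and mark all nodes unread
  \Loop
    \If{some unread node has at least $d$ true neighbours}
      \State read it \Comment{Rule 1}
    \ElsIf{some unread node has at least $d^2$ unread neighbours}
      \State read it \Comment{Rule 2}
    \Else
      \State exit the loop
    \EndIf
  \EndLoop
  \State $K_w\gets$ the edges of $G_w$ with two true ends
  \State $C_w\gets$ the edges of $G_w$ with no false end and at least one
         unread end
  \State $S\gets S\setminus K_w$
\EndFor
\State \Return $S$ and the sets $C_w$
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:candidates}
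Let $S$ and $(C_w)_{w\in V}$ be the output of Algorithm~\ref{alg:prune}. Then
$|C_w|\le4Nd^2$ for every $w$. Moreover, a vertex $v$ is a king if and only if
the formula
\[
  F_v=\bigwedge_{u:\,(v,u)\in S}\ \ \bigvee_{w:\,(v,u)\in C_w}
      \bigl([v\Rightarrow w]\wedge[w\Rightarrow u]\bigr)
\]
is true, where an empty AND is true and an empty OR is false.
\end{lemma}

\begin{proof}
At the end of round $w$, neither rule applies. Each unread node therefore has
fewer than $d+d^2$ neighbours that are not false. Every edge of $C_w$ joins an
unread node to such a neighbour, so $|C_w|\le2N(d+d^2)\le4Nd^2$.

A pair outside the final set $S$ lies in some $K_w$, so it has a witness. Now
let $(v,u)$ be in the final set $S$, and suppose that $w$ is a witness for it.
The pair is an edge of $G_w$, and neither end is false. Its ends were not both
read in round $w$, since it would then have been removed. Hence $(v,u)\in C_w$.
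Thus the OR belonging to $(v,u)$ is true exactly when this pair has a witness.
\end{proof}

The algorithm may read almost the whole tournament. The saving comes from the
fact that few of its reads return true.

\begin{lemma}\label{lem:few-true}
On every tournament, Algorithm~\ref{alg:prune} performs at most $2N^2$ reads,
and at most $3N^2/d$ of them return true.
\end{lemma}

\begin{proof}
There are $N$ rounds, and each reads at most $2N$ nodes.

\emph{Rule 1.} A node that becomes true under Rule~1 in round $w$ has at least
$d$ edges to nodes that are already true. These edges belong to $K_w$, and each
is counted only at the end that is read later. So there are at most $|K_w|/d$
such nodes. The sets $K_w$ are disjoint subsets of $V\times V$, which gives at
most $N^2/d$ true reads under Rule~1 in total.

\emph{Rule 2.} Fix a round. Whenever a node becomes true under Rule~2, give a
token to each of its unread neighbours. This hands out at least $d^2$ tokens.
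Rule~1 did not apply just before this read, so each recipient had fewer than
$d$ true neighbours. The tokens of a node come from distinct true neighbours,
so no node ever holds more than $d$ tokens. The round thus hands out at most
$2Nd$ tokens, and has at most $2N/d$ true reads under Rule~2. All rounds
together have at most $2N^2/d$.
\end{proof}

\begin{theorem}\label{thm:uc-upper}
There is a bounded-error quantum algorithm that outputs $\UC(T)$ for every
$N$-vertex tournament $T$ and makes $O(N^{11/6})$ queries.
\end{theorem}

\begin{proof}
Regard each read of Algorithm~\ref{alg:prune} as a test with one literal and
weight $\sqrt d$. By Lemma~\ref{lem:few-true}, the total charge is at most
\[
  2\sqrt d\cdot\frac{3N^2}{d}+\frac{2N^2}{\sqrt d}=\frac{8N^2}{\sqrt d}.
\]
By Lemma~\ref{lem:tests}, the record of the algorithm has
$\gamma\le8N^2/\sqrt d$.

Consider the procedure that evaluates this record as its first step, and then
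evaluates $F_v$ for every $v\in V$. The record determines all these formulas,
and their values determine $\UC(T)$ by Lemma~\ref{lem:candidates}. If $F_v$ has
$\ell_v$ literals, then $\sum_v\ell_v\le2\sum_w|C_w|\le8N^2d^2$. By
Lemma~\ref{lem:compose}(c) and the Cauchy--Schwarz inequality, the procedure
has cost at most
\[
  \frac{8N^2}{\sqrt d}+\max\sum_{v\in V}\sqrt{\ell_v}
  \le\frac{8N^2}{\sqrt d}+\sqrt8\,N^{3/2}d,
\]
where the maximum is over all records. For $d=\lceil N^{1/3}\rceil$ this is
$O(N^{11/6})$, and Lemma~\ref{lem:compose}(a) completes the proof.
\end{proof}

\subsection{A lower bound from missing pairs}

Fix an even integer $g\ge2$. Let $A=A_1\cup\dots\cup A_g$,
$B=B_1\cup\dots\cup B_g$ and $W$ be disjoint sets, where the parts $A_p$ and
$B_p$ are disjoint and have $g$ elements each, and $|W|\ge2g^2$. We call
$A_p\times B_p$ \emph{block} $p$, and let $P$ be the union of the $g$ blocks.

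\begin{definition}[\prob{Missing-Pairs}]\label{def:missing}
A \emph{placement} consists of
\begin{itemize}
  \item a set $H\subseteq P$ of \emph{missing pairs}, no two of which share an
        element;
  \item a map $\pi\colon P\setminus H\to W$ that is injective on each block.
\end{itemize}
It is encoded by the bits
\[
  \alpha_{aw}=[\pi(a,b)=w\text{ for some }b],\qquad
  \beta_{wb}=[\pi(a,b)=w\text{ for some }a],
\]
for $a\in A$, $w\in W$ and $b\in B$. Let $c=g^2/2$. In \prob{Missing-Pairs} we
have query access to the encoding of a placement with $|H|\in\{c,c+1\}$, and
must determine $|H|$.
\end{definition}

Each block places at most one pair at any $w\in W$. Hence, for $(a,b)\in P$,
\begin{equation}\label{eq:decode}
  \alpha_{aw}=\beta_{wb}=1
  \quad\Longleftrightarrow\quad
  (a,b)\notin H\text{ and }\pi(a,b)=w.
\end{equation}
In particular, the encoding determines the placement.

\begin{lemma}\label{lem:missing}
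$Q(\prob{Missing-Pairs})=\Omega(g^{7/2})$.
\end{lemma}

\begin{proof}
Let $\mathcal X$ and $\mathcal Y$ consist of the encodings with $|H|=c$ and
$|H|=c+1$, respectively. Relate $x\in\mathcal X$ to $y\in\mathcal Y$ when $y$
arises from $x$ by making one placed pair missing and leaving all other pairs
in place. If this pair is $(a,b)$ and $\pi(a,b)=w$, then $x$ and $y$ differ
exactly in the two bits $\alpha_{aw}$ and $\beta_{wb}$.

\emph{Parameter $M$.} Suppose that $x\in\mathcal X$ has $h_p$ missing pairs in
block $p$. That block contains $(g-h_p)^2$ pairs that share no element with a
missing pair, and any one of them can be made missing. By the Cauchy--Schwarz
inequality, the number of partners of $x$ is
\[
  \sum_{p=1}^g(g-h_p)^2\ge\frac{(g^2-c)^2}{g}=\frac{g^3}{4}.
\]

\emph{Parameter $M'$.} In $y\in\mathcal Y$, each block leaves at least
$|W|-g^2\ge g^2$ elements of $W$ unused. Any of the $c+1$ missing pairs can be
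placed at any element unused by its block. So $y$ has at least $g^4/2$
partners.

\emph{Parameters $L$ and $L'$.} Fix a bit $\alpha_{aw}$. A partner of
$x\in\mathcal X$ can change this bit only by removing the pair that the block
of $a$ places at $w$. A partner of $y\in\mathcal Y$ can change it only by
placing at $w$ the missing pair that contains $a$. In each case there is at
most one such pair. The bits $\beta_{wb}$ are symmetric, so $L=L'=1$.

Theorem~\ref{thm:ambainis} now gives
$\Omega\bigl(\sqrt{(g^3/4)(g^4/2)}\bigr)=\Omega(g^{7/2})$.
\end{proof}

\paragraph{Construction:}
Given the encoding $x=(\alpha,\beta)$ of a placement, we build a tournament
$T_x$ on $A\cup B\cup W\cup Z\cup\{h\}$, where $Z=\{z_a:a\in A\}$. It has
$3g^2+|W|+1$ vertices, and its arcs are as follows.
\begin{enumerate}[label=(E\arabic*)]
  \item For $a\in A$, $w\in W$ and $b\in B$, we have $a\to w$ exactly when
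        $\alpha_{aw}=1$, and $w\to b$ exactly when $\beta_{wb}=1$.
  \item Each vertex of $B$ beats all of $A\cup\{h\}$.
  \item Each $a\in A$ beats $z_a$, and $z_a$ beats all of $A\setminus\{a\}$.
  \item For $a\in A_p$, the vertex $z_a$ beats all of $B\setminus B_p$ and
        loses to all of $B_p$.
  \item Each vertex of $A$ beats $h$, and $h$ beats all of $W\cup Z$.
  \item Every other arc has a fixed orientation that does not depend on $x$.
\end{enumerate}

\begin{lemma}\label{lem:kings}
A vertex $a\in A$ is a king of $T_x$ if and only if it belongs to no missing
pair.
\end{lemma}

\begin{proof}
Let $a\in A_p$. It beats $z_a$ and $h$. Through $z_a$ it reaches
$A\setminus\{a\}$ and $B\setminus B_p$, and through $h$ it reaches $W\cup Z$.
Only the vertices $b\in B_p$ remain.

The out-neighbours of $a$ outside $W$ lie in $A\cup\{z_a,h\}$. By (E2) and
(E4), $b$ beats all of them and also beats $a$. So $a$ reaches $b$ in at most
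two steps exactly when $\alpha_{aw}=\beta_{wb}=1$ for some $w\in W$.
By~\eqref{eq:decode}, this happens exactly when $(a,b)\notin H$.
\end{proof}

\begin{theorem}\label{thm:uc-lower}
Computing $\UC(T)$ with bounded error for all $N$-vertex tournaments $T$
requires $\Omega(N^{7/4})$ quantum queries.
\end{theorem}

\begin{proof}
Let $N\ge21$, and let $g$ be the largest even integer with $5g^2+1\le N$. Then
$g=\Theta(\sqrt N)$. Take $|W|=N-3g^2-1\ge2g^2$, so that $T_x$ has exactly $N$
vertices. The missing pairs are disjoint, so Lemma~\ref{lem:kings} gives
\[
  |\UC(T_x)\cap A|=g^2-|H|.
\]
The uncovered set of $T_x$ therefore determines $|H|$. Each arc of $T_x$ is a
literal of $x$, so a query to $T_x$ can be simulated with $O(1)$ queries to
$x$. By Lemma~\ref{lem:missing}, any algorithm for the uncovered set makes
$\Omega(g^{7/2})=\Omega(N^{7/4})$ queries.
\end{proof}

\end{document}
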